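# Nearly Tight Direct Sum Bounds for Randomized Adaptive Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many tests can be saved when the same question must be answered about $k$ separate populations and a test may mix items from all of them. For noiseless adaptive randomized algorithms and worst-case inputs, we determine the largest possible saving up to a factor of $O(\log\log k)$. No function of the defective set admits a saving factor above $\log k+O(1)$. For every large $k$, we construct a total Boolean function, on a very large population, that admits a saving factor of $\Omega(\log k/\log\log k)$ when all $k$ answers must be correct together with probability $2/3$. Thus the direct sum property fails for group testing. For a partial Boolean function, pooling reduces the expected number of tests per population exponentially.

## 1 Introduction

In group testing, a population $X$ has an unknown subset $I$ of *defective* items, and a *test* reports whether a chosen subset of $X$ meets $I$. An *adaptive* algorithm chooses each test after seeing the earlier answers. The subject began with Dorfman's observation that, when defectives are rare, examining many samples together is cheaper than examining them separately [10].

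Suppose that one has to answer the same question about $k$ populations, with no assumption that any input is rare. Is it still cheaper to pool them? If the task is to find $d$ defectives in each population, pooling saves at most a constant factor. The cost of that task is governed by the length of the answer, and lengths add.

Other tasks behave differently. Cheng [9] and Bshouty et al. [7] showed that a randomized algorithm can compute $d=|I|$ with a number of tests that is independent of $|X|$. The algorithm in [7] uses $(1+o(1))d\log(d/\delta)$ tests for error $\delta$, and the lower bounds there show that the cost is far above the length of the answer. For tasks of this kind there is no obvious additive quantity that governs the cost.

In this paper we study pooling for arbitrary functions of the defective set. We show that pooling can save an unbounded factor, and that the largest factor is $(\log k)^{1-o(1)}$.

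### 1.1 Previous and New Results

A model has the *direct sum property* if $k$ instances of any function cost $\Omega(k)$ times as much as one. Ordinary decision trees, which test one item at a time, have this property [16], and they satisfy a direct product theorem [11]. For decision trees with AND and OR queries, Ben-Asher and Newman proved a direct sum bound for one particular threshold function [4]. For randomized parity decision trees, Besselman et al. proved direct sum theorems for two lower bound methods and posed the general question [5]. In communication complexity, counterexamples for search problems and in the distributional setting appear in [12, 18]. We know of no earlier general direct sum theorem, or counterexample, for randomized group testing.

All our algorithms are adaptive and all tests are noiseless. The *saving* of a function is $k$ times the cost of one population, divided by the cost of $k$ pooled populations. Cost means the expected number of tests on the worst input.

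We first bound the saving. For $k\ge3$, every non-constant function and every error $0\le\delta\le1/3$, it is at most $\log k+12$ (Theorems 1 and 5). If the number of tests is a constant factor below our bound for error $1/3$, the success probability is exponentially small in $k$ (Theorem 2).

We then show that the logarithmic loss is nearly necessary. For every large $k$ we construct two Boolean functions with the following costs (Theorems 3–5).

| Function | One population, error $1/3$ | Per population, $k$ pooled |
|---|---|---|
| KeyBit (partial) | $\Omega(\log k)$ | $O(\log\log k)$, with no error |
| HasKey (total) | $\Omega(\log^2k)$ | $O(\log k\log\log k)$, with overall error $1/3$ |

The saving arises as follows. Each population must walk down a deep binary tree. At a few unknown vertices, a defective item forbids one of the two children. All populations take a step together by guessing a child and testing all the guesses in one pool. If the test is positive, they split into two groups and guess again. A wrong guess is repaired with $O(1)$ expected tests, without finding out whose guess it was. A single population cannot pool its own steps in this way, since each step depends on the previous ones.

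The tree is a variant of the hidden layers game of Braverman [6], analyzed by Ganor, Kol and Raz [12]. We give a short lower bound for the variant that we need. The passage to a total function follows the cheat sheet idea [1, 2]; cheat sheets with linear checks appear in [13, 20]. Our check is a single linear identity among six defective items. Inputs with the wrong number of defectives are discarded by randomized counting, as in [7, 9], and here it is essential that counting has a cost independent of $|X|$.

We do not close the remaining factor of $\log\log k$. The hard inputs have only six defectives, but the populations have size doubly exponential in a power of $k$. We leave open whether small populations admit a similar saving.

## 2 Definitions and Preliminary Results

This section fixes the model, defines the two functions and proves three lemmas.

### 2.1 Notations and Definitions

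Logarithms are to base 2. For a *query* $Q\subseteq X$, let $Q(I)=1$ if $Q\cap I\ne\emptyset$, and $Q(I)=0$ otherwise.

A *problem* is a function $f$ with domain $\mathcal D\subseteq2^X$. It is *total* if $\mathcal D=2^X$. The problem $f^k$ has $k$ disjoint copies of $X$, called *populations*. Its input is $(I_1,\dots,I_k)\in\mathcal D^k$ and its value is $(f(I_1),\dots,f(I_k))$. A query consists of parts $Q_1,\dots,Q_k$, and its answer is $Q_1(I_1)\vee\dots\vee Q_k(I_k)$.

For a random variable $Y$ with values in a finite set $\mathcal Y$, its *deficiency* is
$$\operatorname{def}(Y)=\log|\mathcal Y|-H(Y).$$
By Pinsker's inequality, the total variation distance of $Y$ from uniform is at most $\sqrt{\operatorname{def}(Y)}$. We write $w[Z]$ for the restriction of a map $w$ to a set $Z$. Restricting a random map does not increase its deficiency.

We also use two-party communication protocols with public coins. A protocol *names* an object if that object is a function of the transcript and the coins alone.

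### 2.2 Types of Algorithms

A deterministic algorithm is a finite binary tree of queries. A randomized algorithm is a distribution over such trees. Running time is not restricted. An algorithm has *error $\delta$* if, on every input in the domain, it is correct with probability at least $1-\delta$. For $f^k$, this means that all $k$ values are correct.

1. $R_\delta(f)$ is the least worst-case number of queries of an algorithm with error $\delta$ (*Monte Carlo* complexity).
2. $\bar R_\delta(f)$ is the least expected number of queries, on the worst input, of an algorithm with error $\delta$. Clearly $\bar R_\delta(f)\le R_\delta(f)$.
3. $\bar R_0(f)$ is the *Las Vegas* complexity.

For non-constant $f$, the saving at error $\delta$ is $k\bar R_\delta(f)/\bar R_\delta(f^k)$.

### 2.3 The Two Functions

Fix positive integers $c,D,m$, and let
$$\Sigma=\{0,1\}^m,\qquad K=2^m,\qquad h=2mcD.$$
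Consider the complete binary tree of depth $h$. Its vertices are the binary strings of length at most $h$.

A *guide* is a map $g$ from the inner vertices to $\{0,1,*\}$ such that every path from the root to a leaf has at most $cm$ vertices $u$ with $g(u)\ne*$. The guide is *even* if all vertices with $g(u)\ne*$ have even depth, and *odd* if they all have odd depth. A leaf *follows* $g$ if its path turns to the child $g(u)$ at every such vertex $u$ on it. Any even guide and any odd guide are followed by a common leaf.

Let $\Omega$ be the set of ordered pairs of leaves. Let $G$ be the group of all maps $\Omega\to\Sigma$, under bitwise addition modulo 2. For $\ell\in\Sigma$, let $\bar\ell\in G$ be the constant map with value $\ell$.

The population $X$ is the disjoint union of six *classes* $X_1,\dots,X_6$.

- For $p\le4$, the items of $X_p$ are all tuples $(g_p,(w_p^\ell)_{\ell\in\Sigma})$ of the following form. The guide $g_p$ is even for $p=1,3$ and odd for $p=2,4$. Let $Z_p\subseteq\Omega$ be the set of pairs whose first leaf (for $p=1,2$) or second leaf (for $p=3,4$) follows $g_p$. Each *mask* $w_p^\ell$ is an element of $G$ that vanishes on $Z_p$.
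- For $p=5,6$, the items of $X_p$ are the elements $\lambda_p\in G$.

A set $I$ is *proper* if it has exactly one item in each class. A string $\ell\in\Sigma$ is a *key* of a proper set if its six items satisfy
$$w_1^\ell+w_2^\ell+w_3^\ell+w_4^\ell+\lambda_5+\lambda_6=\bar\ell. \tag{1}$$
The set $Z_1\cap Z_2\cap Z_3\cap Z_4$ is not empty. Evaluating (1) at any point $z$ of it gives
$$\ell=\lambda_5(z)+\lambda_6(z). \tag{2}$$
In particular, there is at most one key.

Define $\mathrm{HasKey}(I)=1$ if $I$ is proper and has a key, and $\mathrm{HasKey}(I)=0$ for every other $I\subseteq X$. On the sets that have a key, define $\mathrm{KeyBit}(I)$ to be the first bit of the key.

### 2.4 Preliminary Results

The first lemma says that negative answers are cheap. Binary search along a path of equal answers is a known device; see, for example, [17].

**Lemma 1.** *For every deterministic algorithm $B$ and every $k\ge1$ there is a deterministic algorithm $B'$ with the same output and the following property. If $B$ asks $N$ queries on an input and receives $P$ positive answers, then $B'$ asks at most $1+N/k+P(\log k+2)$ queries on that input.*

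*Proof.* From the current vertex of $B$, list the next $k$ queries on the path of negative answers, stopping earlier if a leaf is reached. Ask their union. If the answer is 0, move to the end of this path. Otherwise, find the first positive query in the list by binary search, with at most $\lceil\log k\rceil$ more queries, and move to its positive child.

There are $P$ rounds of the second kind. Each round of the first kind, except possibly the last, advances $B$ by $k$ queries. ∎

The next lemma bounds the probability of finding a common element of two random sets. Bounds of this type appear in [3, 14]. We include a proof, which uses the density-restoring partitions of [15].

**Lemma 2.** *Alice and Bob hold independent random inputs with finite ranges. Alice's input determines independent bits $x_u$, $u\in U$, each equal to 1 with probability $\gamma>0$. Bob's input determines bits $y_u$ with the same distribution. If a protocol with at most $t\ge1$ bits names $u^*\in U$, then*
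$$\Pr[x_{u^*}=y_{u^*}=1]\le7\gamma t.$$

*Proof.* Fix the coins. For the analysis, we let the players make additional announcements and *open* some indices. Let $\mathcal A$ be the set of Alice's inputs consistent with all announcements so far, and let $O_A$ be the set of indices she has opened. We maintain
$$x_u=1\text{ on }\mathcal A\ \text{ for }u\in O_A,\qquad \Pr[x_u=1\mid\mathcal A]\le2\gamma\ \text{ for }u\notin O_A,$$
and the same for Bob. This holds initially. The two inputs remain independent given the announcements.

Suppose that Alice sends a bit, which reduces $\mathcal A$ to $\mathcal R_1$. For $j=1,2,\dots$, while $\mathcal R_j\neq\emptyset$, choose an inclusion-maximal set $S_j\subseteq U\setminus O_A$ with
$$\Pr[x_u=1\text{ for all }u\in S_j\mid\mathcal R_j]\ge(2\gamma)^{|S_j|}.$$
The empty set satisfies the inequality, so $S_j$ exists. Let $\mathcal A_j$ be the part of $\mathcal R_j$ on which all these bits are 1, and let $\mathcal R_{j+1}=\mathcal R_j\setminus\mathcal A_j$. Alice announces the part $\mathcal A_j$ that contains her input, and opens $S_j$. Maximality restores the invariant. Bob does the same after each of his bits.

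Consider the potential $\log(\gamma^{|O_A|}/\Pr[\mathcal A])$. It starts at 0 and is never negative. In the step above it increases by at most
$$\log\frac{\Pr[\mathcal A]}{\Pr[\mathcal R_1]}+\log\frac{\Pr[\mathcal R_1]}{\Pr[\mathcal R_j]}-|S_j|.$$
The first term has expectation at most 1. With $r_j=\Pr[\mathcal R_j\mid\mathcal R_1]$, the second has expectation
$$\sum_j(r_j-r_{j+1})\log\frac1{r_j}\le\int_0^1\log\frac1y\,dy<1.5.$$
Adding the potentials of the two players shows that they open at most $2.5t$ indices in expectation.

When an index is opened for the first time, the other player's bit at that index is 1 with conditional probability at most $2\gamma$. So the probability that some opened index has $x_u=y_u=1$ is at most $5\gamma t$. If $u^*$ was never opened, then $x_{u^*}=1$ with conditional probability at most $2\gamma$. The sum is at most $7\gamma t$. ∎

We now define a distribution on guides. A *block vertex* is an inner vertex $u$ whose depth is a multiple of $2m$. Its *level* is $|u|/(2m)$. If a path continues from $u$ with the bits $\alpha_1\beta_1\cdots\alpha_m\beta_m$, we say that it takes the *step* $(\alpha,\beta)\in\Sigma^2$ at $u$.

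For $j=1,\dots,c$, choose a *special level* $a_j$ uniformly from $\{(j-1)D,\dots,jD-1\}$. For each block vertex $u$, choose uniform $\xi_u,\eta_u\in\Sigma$. All these choices are independent. Below each block vertex $u$ on a special level, the even guide prescribes $\alpha=\xi_u$ and the odd guide prescribes $\beta=\eta_u$. Both guides are $*$ elsewhere. We call them a *random pair of guides*.

**Lemma 3.** *Alice and Bob hold the even and the odd guide of a random pair. If a protocol with at most $t\ge1$ bits names a leaf, then this leaf follows both guides with probability at most*
$$\epsilon(t):=2^t\left(\frac tD\right)^c+\frac{7t}K.$$

*Proof.* Fix the coins, and let $V$ be the set of leaves that the protocol can name. Then $|V|\le2^t$. At each block vertex $u$, choose a step $(\alpha_u,\beta_u)$ that leads to the largest number of leaves of $V$. Call it *heavy*, and call the other steps *light*. A light step at least halves the number of leaves of $V$ below the current vertex. So each $v\in V$ takes at most $t$ light steps.

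The set $V$ does not depend on the special levels. Hence the probability that some $v\in V$ takes a light step on every special level is at most $2^t(t/D)^c$.

Now fix the special levels. The guides are then functions of the independent families $(\xi_u)$ and $(\eta_u)$. Let $x_u$ indicate $\xi_u=\alpha_u$, and let $y_u$ indicate $\eta_u=\beta_u$. Let $u^*$ be the first block vertex on a special level at which the named leaf takes a heavy step, or the root if there is none. If there is such a vertex and the leaf follows both guides, then $x_{u^*}=y_{u^*}=1$. By Lemma 2 with $\gamma=1/K$, this has probability at most $7t/K$. ∎

## 3 Lower Bounds

We first prove two lower bounds for $k$ copies of an arbitrary problem. We then prove a lower bound for one copy of each of our two functions.

**Theorem 1.** *For every problem $f$, every $k\ge1$ and every $0\le\delta<1/2$,*
$$\bar R_\delta(f^k)\ge\frac{k\,(\bar R_\delta(f)-1)}{\log k+3}.$$

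*Proof.* There are finitely many trees that never repeat a query and whose outputs are values of $f$. The distributions on these trees that have error $\delta$ on every input form a polytope, and the expected cost is linear on it. By the minimax theorem, there is a distribution $\mu$ on $\mathcal D$ on which every algorithm with error $\delta$ asks at least $\bar R_\delta(f)$ queries in expectation.

Let $A$ be an optimal algorithm for $f^k$, and let $T=\bar R_\delta(f^k)$. Define an algorithm $B$ for $f$ as follows. It places its input in a uniformly random population $i$, draws the other inputs independently from $\mu$, and runs $A$. If one of the other populations makes a query positive, $B$ answers 1 without testing. Otherwise it asks $Q_i$. It returns the $i$th output of $A$.

On every input, $B$ errs with probability at most $\delta$. If its input is drawn from $\mu$, then the input of $A$ has distribution $\mu^k$ and is independent of $i$. A query of $B$ is positive only when $i$ is the only positive population in the corresponding query of $A$. So, in expectation, $B$ asks at most $T$ queries and receives at most $T/k$ positive answers. Applying Lemma 1 for every seed gives
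$$\bar R_\delta(f)\le1+\frac Tk+\frac Tk(\log k+2).\qquad ∎$$

The second bound is a direct product theorem. Its proof uses the product-of-values argument of [11, 19].

**Theorem 2.** *Suppose that a randomized algorithm for $f^k$ always asks at most $T$ queries, where*
$$T<\frac{k\,(R_{1/3}(f)-1)}{40(\log k+2)}.$$
*Then on some input it is correct with probability at most $2^{-k/4}$.*

*Proof.* By the minimax theorem, there is a distribution $\mu$ on which every deterministic algorithm with fewer than $R_{1/3}(f)$ queries is correct with probability at most $2/3$. It suffices to bound the success probability of a deterministic algorithm on $\mu^k$.

Answer each query by asking its parts $Q_1,Q_2,\dots$ separately, stopping at the first positive one. Charge a population $1/k$ for each part that it is asked, and an additional 1 if it answers positively. The total charge is at most $2T$. So at most $k/20$ populations are charged more than $b=40T/k$.

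Consider a history $\mathcal H$ of queries and answers for one population. Let $\operatorname{val}(\mathcal H)$ be the largest conditional probability, over all ways to continue, of producing the correct value with total charge at most $b$. By Lemma 1, a run with charge at most $b$ can be simulated with at most $1+b(\log k+2)<R_{1/3}(f)$ queries. Therefore $\operatorname{val}(\emptyset)\le2/3$.

Given their histories $\mathcal H_1,\dots,\mathcal H_k$, the populations are independent. One more query cannot increase $\operatorname{val}$ in expectation. Hence, for each fixed $S\subseteq[k]$, the product $\prod_{i\in S}\operatorname{val}(\mathcal H_i)$ is a supermartingale. It follows that all populations in $S$ are answered correctly, each with charge at most $b$, with probability at most $(2/3)^{|S|}$.

A union bound over the sets $S$ of size $\lceil19k/20\rceil$ bounds the success probability by
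$$\binom k{\lfloor k/20\rfloor}\left(\frac23\right)^{19k/20}\le2^{0.29k-0.55k}\le2^{-k/4}.\qquad ∎$$

We turn to the functions of Section 2.3.

**Theorem 3.** *Let $L$ be a sufficiently large integer, $D=2^L$, $m=\lceil5\log L\rceil$ and $1\le c\le L$. Then*
$$\bar R_{1/3}(\mathrm{HasKey})=\Omega(cL)\qquad\text{and}\qquad\bar R_{1/3}(\mathrm{KeyBit})=\Omega(cL).$$

*Proof.* We define a distribution $\mu_0$ on a proper set $I$ and a string $\ell^*$. Let $(g_1,g_2)$ and $(g_3,g_4)$ be independent random pairs of guides. Given the guides, make the following choices independently:

- each mask $w_p^\ell$ is uniform among the maps that vanish on $Z_p$;
- $\lambda_5$ and $\lambda_6$ are uniform in $G$;
- $\ell^*$ is uniform in $\Sigma$.

The event that $\ell^*$ is a key of $I$ has probability $1/|G|$. Let $\mu_1$ be $\mu_0$ conditioned on this event. Write $\theta=(g_1,g_2,g_3,g_4,\ell^*)$.

Let $t=\lfloor cL/2\rfloor$ and $q=\lfloor t/6\rfloor$. For a deterministic algorithm with at most $q$ queries, let $\Pi$ record, for every query, which of the six defective items belong to it. Then $\Pi$ determines the output and takes at most $2^t$ values.

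**Claim.** *The distributions of $(\theta,\Pi)$ under $\mu_0$ and $\mu_1$ have total variation distance at most $2\sqrt J$, where*
$$J=\frac{2t}K+2t\,\epsilon(t)+2^{1-t}.$$

We first deduce the theorem. We have $t\le L^2$ and $K\ge L^5$, and for large $L$,
$$2^t(t/D)^c\le(L^22^{-L/2})^c\le L^22^{-L/2}.$$
Thus $J=O(1/L)$.

Suppose that an algorithm with error $1/3$ asks at most $q/12$ queries in expectation. Stop it after $q$ queries, with an arbitrary output bit. By Markov's inequality, its error is now at most $5/12$. The Claim applies to each of its seeds.

For HasKey, the algorithm outputs 1 with probability at least $7/12$ under $\mu_1$. Under $\mu_0$, a key exists with probability at most $K/|G|=o(1)$, so it outputs 1 with probability at most $5/12+o(1)$. This contradicts the Claim.

For KeyBit, the output equals the first bit of $\ell^*$ with probability at least $7/12$ under $\mu_1$. Under $\mu_0$ this probability is $1/2$, since $\ell^*$ is independent of $I$. This also contradicts the Claim.

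It remains to prove the Claim. All probabilities below refer to $\mu_0$. The proper sets with $\Pi=\pi$ form a product $C_1(\pi)\times\dots\times C_6(\pi)$, where $C_p(\pi)\subseteq X_p$. The six items are independent given $\theta$, so they are also independent given $(\theta,\Pi)$. Write $w_p=w_p^{\ell^*}$, and let
$$Y=w_1+w_2+\lambda_5,\qquad Y'=w_3+w_4+\lambda_6.$$
Entropies and deficiencies below are taken given a value of $(\theta,\Pi)$, and expectations are over that value. We show that $\mathbf E\operatorname{def}(Y)\le J$.

Let $Z=Z_1\cap Z_2$. On the three sets $Z$, $Z_1\setminus Z_2$ and $\Omega\setminus Z_1$, the map $Y$ equals $\lambda_5$, $\lambda_5+w_2$ and $\lambda_5+w_2+w_1$, respectively. Apply the chain rule in this order. Condition the second term on all of $\lambda_5$, and the third on all of $(\lambda_5,w_2)$. By independence,
$$H(Y)\ge H(\lambda_5[Z])+H(w_2[Z_1\setminus Z_2])+H(w_1[\Omega\setminus Z_1]).$$
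Therefore
$$\operatorname{def}(Y)\le\operatorname{def}(\lambda_5[Z])+\operatorname{def}(w_1[\Omega\setminus Z_1])+\operatorname{def}(w_2[\Omega\setminus Z_2]). \tag{3}$$

Given the guides, the $K$ masks of an item are independent. Also, $\ell^*$ is independent of the input. So, writing $\mathbb I$ for mutual information, for $p=1,2$ we have
$$\mathbf E\operatorname{def}(w_p[\Omega\setminus Z_p])=\frac1K\sum_{\ell\in\Sigma}\mathbb I(w_p^\ell;\Pi\mid g_1,\dots,g_4)\le\frac tK. \tag{4}$$

For the first term of (3), note that $\lambda_5$ is uniform on $C_5(\pi)$ given $(\theta,\pi)$. This distribution does not depend on $\theta$. Fix an order on $\Omega$, and let
$$\omega_\pi(z)=m-H\big(\lambda_5(z)\mid(\lambda_5(z'))_{z'<z}\big)\ge0,\qquad W(\pi)=\sum_{z\in\Omega}\omega_\pi(z).$$
The chain rule, and the fact that conditioning does not increase entropy, give
$$\operatorname{def}(\lambda_5[Z])\le\sum_{z\in Z}\omega_\pi(z),\qquad W(\pi)=\log\frac{|G|}{|C_5(\pi)|}\le\log\frac1{\Pr[\Pi=\pi]}.$$
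The second relation implies that $\Pr[W(\Pi)>y]\le2^{t-y}$ for every $y$.

Consider the following protocol for Alice, who holds $g_1$, and Bob, who holds $g_2$. The public coins supply the items of classes $3,\dots,6$. They also supply independent uniform elements of $G$, which the players turn into masks by setting them to zero on $Z_1$ and $Z_2$, respectively. The players generate $\Pi$ with at most $t$ bits. Using fresh public coins, they then draw $z$ with probability $\omega_\Pi(z)/W(\Pi)$, or arbitrarily if $W(\Pi)=0$, and name the first leaf of $z$.

This leaf follows both guides exactly when $z\in Z$. Let $\varphi$ be the probability of this event given $(\theta,\Pi)$. Lemma 3 gives $\mathbf E\varphi\le\epsilon(t)$. Since $0\le\varphi\le1$,
$$\mathbf E\operatorname{def}(\lambda_5[Z])\le\mathbf E[W\varphi]\le2t\,\epsilon(t)+\int_{2t}^\infty2^{t-y}\,dy\le2t\,\epsilon(t)+2^{1-t}. \tag{5}$$
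By (3)–(5), $\mathbf E\operatorname{def}(Y)\le J$. By symmetry, $\mathbf E\operatorname{def}(Y')\le J$.

Finally, fix $(\theta,\pi)$. Let $\psi,\psi'$ be the densities of $Y,Y'$ with respect to the uniform distribution on $G$, and let $\tau,\tau'$ be their total variation distances from it. The variables $Y$ and $Y'$ are independent, and $\ell^*$ is a key exactly when $Y+Y'=\overline{\ell^*}$. By Bayes' rule,
$$\frac{\mu_1(\theta,\pi)}{\mu_0(\theta,\pi)}=\mathbf E_{s\in G}\big[\psi(s)\,\psi'(s+\overline{\ell^*})\big]\ge1-\tau-\tau'.$$
Here we used $xy\ge\min(x,1)+\min(y,1)-1$ for $x,y\ge0$. So the distance in the Claim is at most $\mathbf E[\tau+\tau']$. By the inequalities of Pinsker and Jensen, this is at most $2\sqrt J$. ∎

The proof allows the algorithm to see all of $\Pi$. So Theorem 3 holds even if every test reports the number $|Q\cap I|$.

## 4 Upper Bound

In this section we give the pooled algorithms.

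**Theorem 4.** *For all positive integers $c,D,m,k$,*
$$\bar R_0(\mathrm{KeyBit}^k)\le2h+26cmk\qquad\text{and}\qquad R_{1/3}(\mathrm{HasKey}^k)=O\big(h+k(cm+\log k)\big).$$

For each population, both algorithms find a point $z$ at which all its masks vanish, and read the only possible key from (2). To find these points, they move all populations down the tree together. Each move uses the following lemma. Its random splitting is that of the tree algorithm for multiple-access channels [8]. Drawing new guesses after every split is what makes the cost independent of the number of populations.

**Lemma 4.** *For each $i$ in a finite set $S$, let $F_{i,0}$ and $F_{i,1}$ be sets of items, at most one of which contains a defective. Let $r$ be the number of indices $i$ for which one of them does. Without knowing $r$, the Las Vegas procedure* **Avoid** *finds bits $\sigma_i$, $i\in S$, such that no $F_{i,\sigma_i}$ contains a defective. It asks at most $1+6r$ queries in expectation.*

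```
Avoid(S)
1) If S is empty, return.
2) Draw a fresh uniform bit σ_i for every i in S.
3) Ask the union of the sets F_{i,σ_i}, i in S.
4) If the answer is 0, return these bits.
5) Put each i of S into S_0 or S_1 by a fair coin.
6) Return the bits found by Avoid(S_0) and Avoid(S_1).
```
**Fig. 1.** Choosing a set without defectives from each pair.

*Proof.* The returned bits are correct, since each was confirmed by a negative answer. Let $\phi(0)=1$, and $\phi(r)=6r-3$ for $r\ge1$. We show by induction on $j$ that the first $j$ levels of the recursion ask at most $\phi(r)$ queries in expectation. This is trivial for $j=0$.

If $r=0$, there is at most one query. If $r=1$, the first answer is 0 with probability $1/2$, so the expectation is at most
$$1+\tfrac12\big(\phi(1)+\phi(0)\big)=3=\phi(1).$$
If $r\ge2$, let $r_0$ be the number of these $r$ indices that go to $S_0$. Then $r_0\in\{0,r\}$ with probability $2^{1-r}$, and the expectation is at most
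$$1+\mathbf E[\phi(r_0)+\phi(r-r_0)]=1+(6r-6)+4\cdot2^{1-r}\le\phi(r).$$
Letting $j\to\infty$ completes the proof. ∎

```
Candidates(S)
1) For e = 0, 1:
2)    Set u_i to the root, for every i in S.
3)    For j = 0, ..., h-1:
4)       Let p = 2e+1 if j is even, and p = 2e+2 if j is odd.
5)       Let F_{i,σ} be the set of items of class X_p in
         population i whose guide g has g(u_i) = 1-σ.
6)       Run Avoid(S), and append σ_i to u_i for every i in S.
7)    Set v_{i,e} = u_i, for every i in S.
8) For every i in S, with z_i = (v_{i,0}, v_{i,1}):
9)    Read λ_5(z_i) and λ_6(z_i) in population i, and let ℓ_i be their sum.
```
**Fig. 2.** Finding the only possible key of each population in $S$.

*Proof of Theorem 4.* Suppose that all populations in $S\subseteq[k]$ are proper, and run **Candidates**$(S)$. Each class has exactly one defective, so the sets in line 5 satisfy the assumption of Lemma 4. The leaf $v_{i,0}$ follows the guides $g_1,g_2$ of population $i$, and $v_{i,1}$ follows $g_3,g_4$. By (2), if population $i$ has a key, then the key is $\ell_i$.

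A population contributes to $r$ in a call of **Avoid** only if its current vertex is constrained by one of its guides. For each $e$, this happens at most $2cm$ times. So lines 1–7 ask at most $2(h+12cmk)$ queries in expectation.

One bit of $\lambda_p(z_i)$ is read with one query, namely the set of items of class $X_p$ in population $i$ for which this bit is 1. So lines 8–9 ask at most $2mk$ queries. The total expectation is at most $M:=2h+26cmk$. Taking $S=[k]$ proves the bound for KeyBit.

For HasKey, let $s=\lceil\log(12k)\rceil$. The algorithm has three stages.

*Stage 1: counting.* For each class of each population, ask the whole class. Then, $s$ times, split the class uniformly at random into two parts and ask both. Give a population the answer 0 if one of its classes is negative, or if both parts of some split are positive. Let $S$ be the set of remaining populations.

This stage asks at most $6k(1+2s)$ queries. A proper population always remains. An improper one remains with probability at most $2^{-s}$, since each split separates two given defectives with probability $1/2$. So all populations in $S$ are proper, except with probability $1/12$.

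*Stage 2: finding candidates.* Run **Candidates**$(S)$. If it needs more than $6M$ queries, stop and give arbitrary answers. When all populations in $S$ are proper, this happens with probability at most $1/6$.

*Stage 3: checking.* For each $i\in S$, draw $s$ independent uniform linear maps $\chi:G\to\mathbb F_2$. Take $\ell=\ell_i$ in (1). The value of $\chi$ on each of the six terms on the left depends on a single defective item, so it is read with one query. Answer 1 if, for all $s$ maps, the six values sum to $\chi(\overline{\ell_i})$, and answer 0 otherwise.

This stage asks at most $6ks$ queries. A population with a key always passes. A proper population without a key passes with probability $2^{-s}$. So this stage errs with probability at most $1/12$.

The total error is at most $1/12+1/6+1/12=1/3$. The number of queries never exceeds $6M+6k(1+3s)$. ∎

Combining the bounds gives the main result.

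**Theorem 5.**

1. *For every $k\ge3$, every non-constant problem and every $0\le\delta\le1/3$, the saving at error $\delta$ is at most $\log k+12$.*
2. *For every sufficiently large $k$ there is a total Boolean function $f$ with*
$$\bar R_{1/3}(f)=\Omega(\log^2k)\qquad\text{and}\qquad R_{1/3}(f^k)=O(k\log k\log\log k).$$
*Its saving at error $1/3$ is $\Omega(\log k/\log\log k)$.*
3. *For every sufficiently large $k$ there is a partial Boolean function $f$ with*
$$\bar R_{1/3}(f)=\Omega(\log k)\qquad\text{and}\qquad\bar R_0(f^k)=O(k\log\log k).$$
*Its saving is $\Omega(\log k/\log\log k)$ at every error $0\le\delta\le1/3$.*

*Proof.* For part 1, let $T=\bar R_\delta(f^k)$. Two inputs with different values of $f$ give $2^k$ inputs with different values of $f^k$. By Markov's inequality, on each of them an optimal algorithm is correct within $3T$ queries with probability at least $1/3$. A tree has at most $2^{3T}$ leaves of depth at most $3T$. Hence $2^{3T-k}\ge1/3$, and so $T\ge(k-2)/3\ge k/9$. By Theorem 1,
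$$\frac{k\bar R_\delta(f)}T\le\frac kT+\log k+3\le\log k+12.$$

For parts 2 and 3, let $L=\lfloor(\log k)/2\rfloor$, $D=2^L$ and $m=\lceil5\log L\rceil$. For large $k$ and $c\le L$ we have $h=2mcD\le k$. Part 2 follows from Theorems 3 and 4 for HasKey with $c=L$. Part 3 follows from the same theorems for KeyBit with $c=1$, since $\bar R_\delta$ is non-increasing in $\delta$. ∎
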